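# Self-Averaging and Persistence in Cone-Wise Linear Systems of Gaussian Elliptic Matrices with $0<\rho<1$, in the Large-Dimensional Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dynamics $\mathbf v(t+1)=a_\pm\mathbf X_\pm\mathbf v(t)$ in $\mathbb R^N$, where the sign is that of the first coordinate of $\mathbf v(t)$ and $\mathbf v(0)$ is standard Gaussian. The matrices $\mathbf X_\pm$ are independent real Gaussian Elliptic Matrices with a common parameter $0<\rho<1$, drawn once and for all. We let $N\to\infty$ and then $t\to\infty$. For symmetric matrices, Dessertaine and Bouchaud predicted that the Lyapunov exponent remains random. We prove that for every $0<\rho<1$ it is deterministic and that $\log|\mathbf v(t)|$ satisfies a non-degenerate central limit theorem. No independence between successive visits to the cones is assumed. We also show that the probability of staying in one cone up to time $t$ is $\exp[-(\theta_\infty+o(1))(1-\rho)\sqrt{2t/\rho}]$, where $\theta_\infty$ is the persistence exponent of Weyl polynomials. The main tool is a decorrelation bound for mixed-moments which is uniform over all words in the two matrices.

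## I. Introduction

### A. General setting

May [1] related the stability of a large system to the spectrum of a random matrix. When the system involves thresholds or constraints, its linearization depends on the direction of the perturbation, and one matrix no longer suffices. Dessertaine and Bouchaud [2] introduced a minimal model of this situation, in which a vector is multiplied by one of two random matrices according to the sign of its first coordinate.

The theorem of Furstenberg and Kesten [3] does not apply to the resulting product. The same two matrices are used at every step, and they themselves determine the order of the factors. The analysis of [2] therefore relies on an *independent interval hypothesis*: at each change of cone, the vector is treated as independent of the matrix about to act on it. For GOE matrices, the time spent in a cone then has infinite mean, and the Lyapunov exponent is predicted to follow a Lamperti law [4].

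The non-symmetric case, with a correlation $\rho$ between the entries $ij$ and $ji$, was raised in the conclusion of [2]. There, the probability of staying in a cone was fitted numerically by a power law with an exponential cutoff, and non-self-averaging behavior was expected up to the cutoff time. Dessertaine [5] then computed the covariance of the dynamics inside one cone, that is, the mixed-moments of $\mathbf X^t$ and $(\mathbf X^\top)^s$, together with its asymptotics. That work left open both the long-time persistence and the effect of changes of cone. We settle these two questions for $0<\rho<1$. We know of no earlier rigorous limit theorem for this model in that range.

### B. Cone-wise systems of Gaussian Elliptic Matrices

Let $\mathbf G$ be an $N\times N$ matrix of independent standard real Gaussians. A real Gaussian Elliptic Matrix [6] is
$$\mathbf X=\sqrt{\frac{1+\rho}{2}}\,\frac{\mathbf G+\mathbf G^\top}{\sqrt{2N}}+\sqrt{\frac{1-\rho}{2}}\,\frac{\mathbf G-\mathbf G^\top}{\sqrt{2N}}.$$
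It has the same limiting mixed-moments as the complex ensemble of [5].

**Throughout, $0<\rho<1$ and $a_+,a_->0$ are fixed.** Let $\mathbf X_+,\mathbf X_-$ be independent copies of $\mathbf X$, and let $\mathbf v(0)$ be an independent standard Gaussian vector. The dynamics is
$$\sigma_{t+1}=\operatorname{sign}v_1(t),\qquad \mathbf v(t+1)=a_{\sigma_{t+1}}\mathbf X_{\sigma_{t+1}}\mathbf v(t).$$
As $N\to\infty$, the signs and the variables $\log(|\mathbf v(t)|/|\mathbf v(0)|)$ converge in finite-dimensional distributions (Section II B). We denote the limit by $(\sigma_t,Y_t)$. Our results concern this limit.

For a word $w=w_1\cdots w_t$ in the letters $\pm$, of length $|w|=t$, we set $\mathbf X_w=\mathbf X_{w_t}\cdots\mathbf X_{w_1}$. The relevant mixed-moments are
$$\varphi(u,w)=\lim_{N\to\infty}N^{-1}\,\mathbb E\operatorname{Tr}(\mathbf X_u^\top\mathbf X_w).$$

### C. Outline of the paper and main results

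**Theorem 1 (self-averaging).** *Let $0<\rho<1$. There are constants $\Lambda(\rho)\in(0,\log(1+\rho))$ and $V=V(\rho,a_+,a_-)>0$ such that, with*
$$\lambda=\tfrac12\log(a_+a_-)+\Lambda(\rho),$$
*the $N=\infty$ dynamics has the following properties.*

*(i) For all $\varepsilon,D>0$, $\ \mathbb P(|Y_t-\lambda t|>t^{1/2+\varepsilon})=O(t^{-D})$. In particular $Y_t/t\to\lambda$ almost surely.*

*(ii) $(Y_t-\lambda t)/\sqrt t$ converges in law to a centered Gaussian of variance $V$.*

The limiting system is thus almost surely stable if $\sqrt{a_+a_-}<e^{-\Lambda(\rho)}$, and almost surely unstable if $\sqrt{a_+a_-}>e^{-\Lambda(\rho)}$. A single matrix $a\mathbf X$ has growth rate $\log(a(1+\rho))$, so switching between two unstable matrices can give a stable system.

**Theorem 2 (persistence).** *Let $0<\rho<1$ and let $Q(t)=\mathbb P(\sigma_1=\dots=\sigma_t=+)$ in the $N=\infty$ dynamics. Then*
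$$\lim_{t\to\infty}\frac{\log Q(t)}{\sqrt t}=-\theta_\infty\,(1-\rho)\sqrt{2/\rho}.$$
*Here $\theta_\infty=-\lim_{L\to\infty}L^{-1}\log\mathbb P(\min_{[0,L]}Z>0)$, where $Z$ is the centered stationary Gaussian process with covariance $e^{-r^2/2}$.*

The constant $\theta_\infty$ is positive and finite, and it governs the persistence of Weyl polynomials [7–9]. Theorem 2 shows that the exponential cutoff fitted in [2] is not the true long-time behavior.

**Theorem 3 (decorrelation).** *Let $0<\rho<1$. There is $\alpha=\alpha(\rho)\in(0,0.01]$ such that, for all large $T$ and all words with $|u|+T^{1-\alpha}\le|w|\le T$,*
$$0\le\frac{\varphi(u,w)}{\sqrt{\varphi(u,u)\varphi(w,w)}}\le \exp(-T^{0.9}).$$

Section II describes the limiting dynamics. Section III proves Theorem 3, using an almost normal operator whose approximate eigenvalues are the lengths of the words. Section IV shows that the dynamics is unlikely to come extremely close to the boundary between the cones. Section V combines these facts to prove that a long stay in one cone, begun at a suitable time, erases the past. Theorem 2, proved independently in Appendix D, shows that such stays are frequent enough. Section VI deduces Theorem 1.

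The idea of renewing a process at a record of a walk comes from random walks in random environments [10]. So does the idea of forcing a long prescribed stretch to lose memory [11].

Constants $c,C>0$ depend only on $\rho$ and $a_\pm$. A quantity is *negligible* if it is $O(T^{-D})$ for every $D$, uniformly in the words and times involved. The parameter $T$ is always a large integer.

## II. General formula for the limiting dynamics

### A. An enumerative formula

Let $\mathcal F$ be the real Hilbert space with an orthonormal basis consisting of all finite words, including the empty word $\varnothing$. This is the full Fock space [12]. We write $\eta(y)$ for the coordinates of $\eta\in\mathcal F$. Inequalities between vectors are coordinatewise, and the *degree* of $\eta$ is the largest length of a word in its support.

For $i=\pm$, let $L_iy=yi$ and $X_i=L_i+\rho L_i^*$. Set
$$\xi(w)=X_{w_t}\cdots X_{w_1}\varnothing,\qquad \|w\|=\|\xi(w)\|,\qquad \hat\xi(w)=\xi(w)/\|w\|,\qquad \tau(w)=\xi(w)(\varnothing).$$
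When $w$ is understood, $w_{(r,s]}=w_{r+1}\cdots w_s$, and $\xi_s,\hat\xi_s$ refer to the prefix $w_{(0,s]}$.

A *half-diagram* $\pi$ on $w$ is a non-crossing partial pairing of $1,\dots,t$ in which arcs join equal letters and no unpaired point lies under an arc. Let $|\pi|$ be its number of arcs and $y(\pi)$ the word of its unpaired letters. Expanding the product gives
$$\xi(w)=\sum_\pi\rho^{|\pi|}\,y(\pi).\tag{1}$$

By [13, Theorem 2], $\varphi(u,w)$ is a sum over the non-crossing pairings of the factors of $\mathbf X_u^\top\mathbf X_w$ that join equal indices. A pair has weight $1$ if exactly one of its factors is transposed, and weight $\rho$ otherwise. As in [5], such a pairing is a Temperley–Lieb diagram, that is, two half-diagrams with the same unpaired word. Hence
$$\varphi(u,w)=\langle\xi(u),\xi(w)\rangle.\tag{2}$$

Label the edges of $\mathbb Z$ alternately $+$ and $-$. A word defines a walk $\gamma_0=0,\gamma_1,\dots,\gamma_t$ whose $s$-th step uses the edge labelled $w_s$. Write $\gamma(w)=\gamma_t$. A completely paired subword gives a closed loop, so (1) yields
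$$\langle\xi(u),\xi(w)\rangle=0\quad\text{unless }\gamma(u)=\gamma(w).\tag{3}$$

### B. The limit $N\to\infty$

Let $G$ be the centered Gaussian field on $\mathcal F$ with $\mathbb E\,G(\eta)G(\zeta)=\langle\eta,\zeta\rangle$. The limiting dynamics is
$$\sigma_{t+1}=\operatorname{sign}G\big(\xi(\sigma_1\cdots\sigma_t)\big),\qquad Y_t=Y(\sigma_1\cdots\sigma_t),\qquad Y(w)=\log\|w\|+\sum_s\log a_{w_s}.\tag{4}$$

Indeed, $(\mathbf X_u\mathbf X_w^\top)_{11}$ and $N^{-1}\operatorname{Tr}(\mathbf X_u\mathbf X_w^\top)$ have the same mean, by orthogonal invariance. Both have variance $O(1/N)$ by the Gaussian Poincaré inequality, so both converge in probability to (2). Given the matrices, the variables $(\mathbf X_w\mathbf v(0))_1$ are Gaussian with covariances $(\mathbf X_u\mathbf X_w^\top)_{11}$. They therefore converge jointly in law to the $G(\xi(w))$, which are almost surely non-zero. Finally, $N^{-1}|\mathbf X_w\mathbf v(0)|^2\to\|w\|^2$ in probability. This proves (4).

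The event that the sign sequence begins with $w$ is
$$E_w=\{w_{s+1}G(\hat\xi_s)>0\text{ for }0\le s<|w|\}.$$
We write $\mathbb P(w)=\mathbb P(E_w)$. This law is invariant under the exchange of the two letters.

### C. Products of words

Let $\eta\cdot\zeta$ be the bilinear extension of concatenation. Define $(\eta/z)(y)=\eta(yz)$ and $(z\backslash\eta)(y)=\eta(zy)$, and let $\bar z$ be the reversal of $z$. Sorting half-diagrams by the arcs joining $u$ to $w$ gives
$$\xi(uw)=\xi(u)\star\xi(w),\qquad \eta\star\zeta:=\sum_z\rho^{|z|}(\eta/z)\cdot(\bar z\backslash\zeta).\tag{5}$$

If $\eta$ is supported on words of one length, the terms with a given $|z|$ sum to a vector of norm at most $\|\eta\|\|\zeta\|$, by Cauchy–Schwarz. So, for $\eta$ of degree at most $n$, we recover the Haagerup–Bożejko bounds [14]
$$\|\eta\cdot\zeta\|\le(n+1)^{1/2}\|\eta\|\|\zeta\|,\qquad \|\eta\star\zeta\|\le(n+1)^{3/2}\|\eta\|\|\zeta\|.\tag{6}$$
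For $\eta,\zeta\ge0$ we also have $\|\eta\star\zeta\|\ge\|\eta\cdot\zeta\|\ge\|\eta\|\|\zeta\|$. Together with $\|X_i\|\le1+\rho$, this gives
$$\|u\|\,\|w\|\le\|uw\|,\qquad \|wi\|\le(1+\rho)\|w\|.\tag{7}$$

The following estimate is proved in Appendix A. It fails at $\rho=1$.

**Lemma 1.** *For every word, $\tau(w)\le Ce^{-c|w|}\|w\|$.*

## III. Asymptotics of the mixed-moments of two long words

We prove Theorem 3. Write $s=|u|$, $t=|w|$ and $\Delta=\lceil T^{1-\alpha}\rceil$, so that $t-s\ge\Delta$. The exponent $\alpha\le0.01$ is chosen at the end of the section.

### A. An operator that measures time

Add a third letter $\#$, and identify each word $y$ of $\mathcal F$ with $\#y$. For non-empty words $x,x'$ in the larger alphabet, define the *replacement*
$$R_{x\to x'}\,y=\sum_{y=y'xy''}y'x'y''.$$
Its adjoint is $R_{x'\to x}$. Let $\mathsf N$ multiply each word by its length. With $K=\lfloor0.01\log_2T\rfloor$, set
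$$A=\sum_{i=\pm}R_{i\to i}+2\sum_{i\in\{+,-,\#\}}\ \sum_{1\le|z|\le K}\rho^{|z|}R_{iz\bar z\to i},$$
where $z$ runs over words in $\pm$. The coefficients of $A$ sum to at most $M=12\cdot2^K$, and the words involved have length at most $k=2K+1$.

The next lemma, proved in Appendix B, says that $A$ is close to a normal operator.

**Lemma 2.** *Let $0\le\beta\le1/(20kM)$ and $\mu=100kM^2\beta^2$. For every $\eta$ of finite degree,*
$$\|e^{-\mu\mathsf N}e^{\beta A^*}\eta\|\le\|e^{\beta A}\eta\|.$$

We now compute the action of $A$ on (1). The *depth* of an arc $\omega$ is the number of arcs covering it, itself included. Let $\pi^\omega$ be the half-diagram obtained by erasing these arcs, and let $d(\pi)$ be the number of arcs of depth greater than $K$.

Deleting a factor $z\bar z$ from $y(\pi')$ amounts to closing $2|z|$ consecutive unpaired points of $\pi'$ by nested arcs. This produces a half-diagram $\pi$ and an innermost new arc $\omega$, of depth $|z|$, with $\pi'=\pi^\omega$. The correspondence is bijective. Thus $A$ maps $\sum_\pi f(\pi)\rho^{|\pi|}y(\pi)$ to the same sum with $f$ replaced by
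$$(t-2|\pi|)f(\pi)+2\sum_{\operatorname{depth}\omega\le K}f(\pi^\omega)=\big(t-2d(\pi)\big)f(\pi)+2\sum_{\operatorname{depth}\omega\le K}\big(f(\pi^\omega)-f(\pi)\big).$$
The last term is the generator of a finite Markov chain along which $d$ does not increase. The Feynman–Kac formula gives
$$e^{\beta t}\sum_\pi e^{-2\beta d(\pi)}\rho^{|\pi|}y(\pi)\ \le\ e^{\beta A}\xi(w)\ \le\ e^{\beta t}\xi(w).\tag{8}$$

Split $\xi(w)=\xi'+\xi''$, where $\xi'$ collects the half-diagrams with $d(\pi)\le\Delta/4$.

### B. Diagrams with few deep arcs

We use (8) for $w$, then Lemma 2, then (8) for $u$:
$$e^{\beta(t-\Delta/2)}\langle\xi',\xi(u)\rangle\le\langle\xi(w),e^{\beta A^*}\xi(u)\rangle\le e^{\mu(T+1)}\|w\|\,\|e^{\beta A}\xi(u)\|\le e^{\mu(T+1)+\beta s}\|w\|\|u\|.$$
Take $\beta=T^{-0.05}$, which Lemma 2 allows. Then $\mu(T+1)=O(T^{0.92}\log T)$, while $\beta\Delta\ge T^{0.94}$. Hence
$$\langle\xi',\xi(u)\rangle\le e^{-T^{0.93}}\|w\|\|u\|.\tag{9}$$

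### C. Diagrams with many deep arcs

If $d(\pi)>\Delta/4$, the outermost arcs spanning more than $2K$ points cover more than $\Delta/2$ points in total. Write $w=g_0I_1g_1\cdots I_mg_m$, where the $I_j$ are the subwords spanned by these arcs. Summing over such decompositions,
$$\xi''\le\sum\ \prod_j\tau(I_j)\ \xi(g_0)\cdot\xi(g_1)\cdots\xi(g_m).$$
By (6), (7) and Lemma 1, with $c$ the constant of that lemma,
$$\frac{\|\xi''\|}{\|w\|}\le\sum\ \prod_{j=0}^m(|g_j|+1)^{1/2}\prod_{j=1}^mCe^{-c|I_j|}.$$

Let $\kappa=c\Delta/(8T)$. Multiply each term by $\exp[\kappa(T-\sum|g_j|)+\frac c2(\sum|I_j|-\Delta/2)]\ge1$, and sum freely over the lengths $|g_j|\ge0$ and $|I_j|>2K$. This gives
$$\frac{\|\xi''\|}{\|w\|}\le C\kappa^{-2}e^{-c\Delta/8}\sum_{m\ge0}\big(C\kappa^{-2}e^{-cK}\big)^m.$$
Choose $\alpha=\min(0.01,c/400)$. Then $\kappa^{-2}e^{-cK}\to0$, and the right side is at most $e^{-T^{0.98}}$. Together with (9) and (2), this proves Theorem 3. ∎

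From now on,
$$\Delta=\lceil T^{1-\alpha}\rceil,\qquad \delta=e^{-T^{0.9}},\qquad h=e^{-T^{0.8}}.$$

## IV. Distance to the boundary of the cones

The dynamics chooses adaptively where to evaluate $G$. It could therefore, a priori, approach a zero of $G$ at an exponential rate, and correlations of size $\delta$ would then matter. We rule this out.

### A. Probability of a near tie

Let $K=\lceil T^{1/3}\rceil$ in this section. A time $s$ of a word $w$ is a *repeat* if $w_{(s-K,s]}=w_{(r-K,r]}$ for some $K\le r<s$. The following lemma is proved in Appendix C.

**Lemma 3.** *Let $|w|\le T$, and let $S\subset[K,|w|]$ contain no repeat. Then, for all real coefficients $b_s$,*
$$\Big\|\sum_{s\in S}b_s\hat\xi_s\Big\|\ge e^{-CK^2}\max_s|b_s|.$$

Let $\mathsf{Tie}$ be the event that $|G(\hat\xi(\sigma_1\cdots\sigma_t))|\le h$ for some $t\le T$.

**Lemma 4.** $\mathbb P(\mathsf{Tie})\le e^{-T^{0.7}}$.

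*Proof.* We encode repeats by pointers, as in Lempel–Ziv compression [15]. A *script* specifies the first $K$ letters. For each interval $[jK,(j+1)K)\cap[0,T)$ with $j\ge1$, it may also specify a triple $(s,r,i)$, with $s$ in the interval, $K\le r<s$ and $i=\pm$. There are at most $e^{CK^2\log T}$ scripts.

A script writes a word as follows.

- At a time $s'\in[jK,s)$, it sets $w_{s'+1}=w_{s'+1-(s-r)}$.
- At time $s$, it sets $w_{s+1}=i$.
- At any other time $s'\ge K$, it *queries* $G(\hat\xi_{s'})$ and writes its sign. It stops instead if $s'$ is a repeat.

Some script writes $\sigma_1\cdots\sigma_T$. To obtain it, take for $s$ the last repeat in each interval that has one, for $r$ a witness of this repeat, and $i=\sigma_{s+1}$.

Fix a script. By Lemma 3, each queried value is, given the earlier ones, Gaussian with standard deviation at least $e^{-CK^2}$. So some queried value has modulus at most $\sqrt h$ with probability at most $Te^{CK^2}\sqrt h$.

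Next fix a word $w$ that the script can write as a prefix. Put $x=G(\hat\xi(w))$ and $G^\perp=G-x\langle\hat\xi(w),\cdot\rangle$. Let $F$ be the event that $w_{s+1}G^\perp(\hat\xi_s)>\sqrt h/2$ at all queried times $s<|w|$. It is independent of $x$.

If the script writes $w$, all queried values exceed $\sqrt h$ in modulus, and $|x|\le h$, then $F$ holds. Conversely, on $F\cap\{|x|\le\sqrt h/2\}$ the script writes $w$. The first event therefore has probability at most $C\sqrt h$ times the probability of writing $w$. The sum over all $w$ of length at most $T$ is at most $CT\sqrt h$.

A union bound over scripts gives $\mathbb P(\mathsf{Tie})\le e^{CK^2\log T}\sqrt h$, which suffices. ∎

### B. Removing small correlations

Let $|w|\le T$ and $S\subset[0,|w|)$. Let $\Pi$ be the orthogonal projection onto a closed subspace $\mathcal W$, and assume $\|\Pi\hat\xi_s\|\le2T\delta$ for $s\in S$. Define
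$$E_{w,S}=\{w_{s+1}G(\hat\xi_s)>0,\ s\in S\},\qquad E^\circ(h')=\{w_{s+1}G(\hat\xi_s-\Pi\hat\xi_s)>h',\ s\in S\}.$$
The event $E^\circ(h')$ is independent of the restriction of $G$ to $\mathcal W$. Outside an event of probability $e^{-T^2}$, all $|G(\Pi\hat\xi_s)|$ with $s\in S$ are smaller than $h/4$. In that case
$$E_w\setminus\mathsf{Tie}\ \subset\ E^\circ(h')\ \subset\ E_{w,S}\qquad\text{for }h/4\le h'\le3h/4.\tag{10}$$

## V. A renewal structure

A non-empty word of length $t\le T$ is *fresh* if $\gamma_t\ne\gamma_r$ for all $r$ with $\max(0,t-\Delta)\le r<t$. By (3) and Theorem 3, a fresh word satisfies
$$0\le\langle\hat\xi_t,\hat\xi_r\rangle\le\delta\qquad\text{for all }r<t.\tag{11}$$
A fresh word of length less than $T$ stays fresh when we append the letter opposite to its last one, since the walk then keeps its direction.

Set
$$\ell=\lceil(\log T)^{3/2}\rceil,\qquad p=Q(\ell).$$
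Then $e^{-c\ell}$ is negligible, whereas $p=T^{-o(1)}$ by Theorem 2. A word is *admissible* if it is a prefix of $+^\ell$ or begins with $+^\ell$. Let $\mathcal U$ be the linear span of the $\xi(v)$ with $v$ admissible.

### A. Factorization of the mixed-moments

**Lemma 5.** *Let $w$ be fresh and end with $-$, and let $\zeta=\hat\xi(w)$. There is an isometry $J_0$ of $\mathcal F$ onto a subspace $\mathcal W$, with projection $\Pi$, such that:*

*(a) $\|\Pi\hat\xi_s\|\le2T\delta$ for all $s<|w|$;*

*(b) $\|\zeta\star\eta-J_0\eta\|\le\epsilon\|\eta\|$ for all $\eta\in\mathcal U$, with $\epsilon$ negligible.*

*Proof.* Let $t=|w|$ and $J\eta=\zeta\cdot\eta$. Cutting a half-diagram with unpaired word $yx$ just after the last point of $y$ gives
$$\xi_s(yx)\le\sum_{r\le s-|x|}\xi_r(y)\,\xi(w_{(r,s]})(x).$$
Multiply by $\zeta(y)$ and sum over $y$. By (7) and (11), we get $\|J^*\hat\xi_s\|\le T\delta$ for $s<t$. We also get $J^*\zeta=\varnothing+\psi$, with $\psi(\varnothing)=0$ and $\|\psi\|\le T\delta$.

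For $|x|\ge|x'|$, the product $\langle Jx,Jx'\rangle$ vanishes unless $x=x''x'$, in which case it equals $(J^*\zeta)(x'')$. Hence $\|J\eta\|^2=\|\eta\|^2+2\langle\eta,\psi\cdot\eta\rangle$. By (6), $\|J^*J-1\|$ is negligible. Thus $J_0=J(J^*J)^{-1/2}$ satisfies (a), and $\|J-J_0\|$ is negligible.

For (b), formula (5) gives
$$\zeta\star\eta-J\eta=\rho\sum_{i=\pm}(\zeta/i)\star(i\backslash\eta).$$
By (6), it suffices to prove that $\|\zeta/+\|$ and $\|{-}\backslash\eta\|/\|\eta\|$ are negligible.

Sorting half-diagrams by their last unpaired point gives
$$\xi_t/+=\sum_{r:\,w_r=+}\tau(w_{(r,t]})\,\xi_{r-1}.$$
A non-zero term has $r<t$ and $\gamma_r=\gamma_t$, hence $r<t-\Delta$. Lemma 1 and (7) give $\|\zeta/+\|\le Ce^{-c\Delta}$.

For the second quantity we need an estimate in one variable: if a polynomial $f$ is divisible by $z^\ell$, then
$$|\langle f(X_+)\varnothing,\varnothing\rangle|\le Ce^{-c\ell}\|f(X_+)\varnothing\|.\tag{12}$$
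To see this, note that the word $+^k$ equals $U_k(X_+)\varnothing$, where
$$U_k(\omega+\rho/\omega)=\sum_{j=0}^k\omega^{k-j}(\rho/\omega)^j.$$
These Chebyshev polynomials are orthogonal for the semicircle law on $I=[-2\sqrt\rho,2\sqrt\rho]$. So the left side of (12) is at most $\sup_I|f|$. On the open elliptic domain $\mathcal E=\{\omega+\rho/\omega:\sqrt\rho\le|\omega|<\rho^{1/4}\}$ we have $|U_k|\le(k+1)\rho^{k/4}$, whence $\sup_{\mathcal E}|f|\le C\|f(X_+)\varnothing\|$. Map $\mathcal E$ conformally onto the unit disc, fixing $0$. As $I$ is compact in $\mathcal E$, the Schwarz lemma gives (12).

Now write $\eta=\sum_y(f_y(X_+)\varnothing)\cdot y$, where $y$ is empty or begins with $-$. This sum is orthogonal. For $\eta\in\mathcal U$ and $y\ne\varnothing$, the polynomial $f_y$ is divisible by $z^\ell$. Indeed, $f_y=0$ when $\eta=\xi(+^j)$, and by (5), prefixing $+^\ell$ to $v$ multiplies each polynomial $f_y$ of $\xi(v)$ by $z^\ell$. Therefore
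$$\|{-}\backslash\eta\|^2=\sum_{y\neq\varnothing}\langle f_y(X_+)\varnothing,\varnothing\rangle^2\le Ce^{-2c\ell}\|\eta\|^2.\qquad∎$$

In particular, for such $w$ and any admissible $v$,
$$|Y(wv)-Y(w)-Y(v)|\le2\epsilon.\tag{13}$$

### B. Factorization of the probabilities

**Lemma 6.** *Fix $m$, and let $1\le n\le T^m$. The sum*
$$\sum_{w,v}|\mathbb P(wv)-\mathbb P(w)\mathbb P(v)|,$$
*over fresh $w$ ending with $-$ and admissible $v$ of length $n$, is negligible. The same holds with the two letters exchanged.*

*Proof.* Fix $w$, and apply (10) with $S=[0,|w|)$ and the subspace of Lemma 5. For $h/4\le h'\le3h/4$,
$$\mathbb P(E_w\triangle E^\circ(h'))\le\epsilon_w:=\mathbb P(E_w\cap\mathsf{Tie})+e^{-T^2}.$$
By Lemma 4, $\sum_w\epsilon_w$ is negligible.

We have $E_{wv}=E_w\cap F_v$, where $F_v$ prescribes the signs of $G(\zeta\star\xi(v_{(0,j]}))$ for $j<n$. The events $F_v$ are disjoint. Replacing $E_w$ by $E^\circ(h/2)$ therefore costs at most $\epsilon_w$ after summation over $v$.

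The event $E^\circ(h/2)\cap F_v$ says that a Gaussian vector of dimension $d\le T+T^m$ lies in a certain set $\mathcal C$. Let $\Sigma'$ be its covariance. Let $\Sigma$ be the covariance obtained when each $\zeta\star\xi(v_{(0,j]})$ is replaced by $J_0\xi(v_{(0,j]})$. Since the vectors $\hat\xi_s-\Pi\hat\xi_s$ are orthogonal to $\mathcal W$, Lemma 5(b) gives
$$q^{-2}\Sigma\le\Sigma'\le q^2\Sigma,\qquad q=1+2\epsilon.$$
Comparing densities on the common range of these matrices,
$$q^{-2d}\,\mathbb P_\Sigma(q\,\mathcal C)\le\mathbb P_{\Sigma'}(\mathcal C)\le q^{2d}\,\mathbb P_\Sigma(q^{-1}\mathcal C).$$
By independence, $\mathbb P_\Sigma(q^{\pm1}\mathcal C)=\mathbb P(E^\circ(q^{\pm1}h/2))\,\mathbb P(v)$. Hence
$$\sum_v|\mathbb P(wv)-\mathbb P(w)\mathbb P(v)|\le(q^{2d}-1)\mathbb P(w)+3\epsilon_w.$$
Finally, $q^{2d}-1$ is negligible and $\sum_w\mathbb P(w)\le T$. ∎

### C. Existence of renewals

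A time $t$ is *fresh* if $\sigma_1\cdots\sigma_t$ is fresh.

**Lemma 7.** *Outside an event of negligible probability, there are at least $n=\lfloor T^{\alpha/3}\rfloor$ fresh times up to $T/2$.*

*Proof.* Suppose there are fewer. The first visit to any site other than $0$ is fresh, so $|\gamma|<n$ up to time $T/2$.

Let $M_k$ be the maximum of $\gamma$ over the window $[k\Delta,(k+1)\Delta)$. At least $n^3/3$ windows fit in $[0,T/2]$. If $M_{k+1}>M_k$, window $k+1$ contains at least $M_{k+1}-M_k$ fresh times. So the total increase of $(M_k)$ is less than $n$, and its total decrease is less than $3n$. It follows that $M_k$ takes a constant value $M$ on some windows $k_0,\dots,k_0+2n$.

Fix $k_0$ and $M$, and consider the words $w$ of length $(k_0+2n+1)\Delta-1$ with this property. Let $S$ be the set of times $s<|w|$ such that $s<k_0\Delta$ or $\gamma_s\ne M$. At the other times the walk must step down. Two such words therefore first differ at a step taken from a time in $S$, so their events $E_{w,S}$ are disjoint.

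Choose one visit to $M$ in each of the windows $k_0+1,k_0+3,\dots,k_0+2n-1$, and let $\mathcal W$ be the span of the corresponding $n$ unit vectors. By (3) and Theorem 3, their inner products with each other, and with every $\hat\xi_s$ for $s\in S$, are at most $\delta$. So (10) applies, and their $n$ signs take prescribed values with probability at most $2^{1-n}$. Thus
$$\mathbb P(E_w\setminus\mathsf{Tie})\le2^{1-n}\,\mathbb P(E_{w,S})+2e^{-T^2}.$$
Summing over $w$, $k_0$ and $M$, and adding $\mathbb P(\mathsf{Tie})$, gives a negligible quantity. ∎

A *renewal* is a fresh time $t$ such that $\sigma_t=-$ and the next $\ell$ letters are $+$. Let $\mathcal B$ be the set of fresh words that end with $-$ and contain no earlier renewal. The first renewal occurs at the end of a prefix $w$ exactly when $w\in\mathcal B$ and the sign sequence begins with $w{+^\ell}$. Let $\mathcal B_+$ consist of the words of $\mathcal B$ that begin with $+^\ell$.

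Let $B_0,B_1,\dots$ be independent random words. The law of $B_0$ is proportional to $\mathbb P(w)$ on $\mathcal B$, and the law of each later $B_k$ is proportional to $\mathbb P(w)$ on $\mathcal B_+$. These laws depend only on $T$ and $\rho$, and $|B_k|\le T$. The next statement takes the place of the independent interval hypothesis.

**Proposition 8.** *For every fixed integer $m\ge1$, the first $T^m$ letters of $\sigma_1\sigma_2\cdots$ and of $B_0B_1B_2\cdots$ are at negligible distance in total variation. Moreover, $\sum_{w\in\mathcal B_+}\mathbb P(w)\to1$.*

*Proof.* We first show that a renewal occurs, except with negligible probability. Let $t_1$ be the first fresh time, and $t_{k+1}$ the first fresh time after $t_k+\ell$. Say that attempt $k$ succeeds if $t_k$ is followed by $+^\ell$ when $\sigma_{t_k}=-$, or by $-{+^\ell}$ when $\sigma_{t_k}=+$. A success produces a renewal, and the outcome is known by time $t_{k+1}$.

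Let $f_k$ be the probability that $t_k\le T/2$ and all earlier attempts fail. We apply Lemma 6 with $n=\ell$. When $\sigma_{t_k}=+$, we first apply its mirror image with $n=1$. This gives $f_{k+1}\le(1-p/2)f_k$, up to a negligible error. By Lemma 7, at least $T^{\alpha/4}$ attempts take place by time $T/2$, except with negligible probability. As $p=T^{-o(1)}$, the claim follows.

Let $\mathbb Q(v)=\mathbb P(v)/p$ on admissible words of length $T^m$. This is the law of the first $T^m$ letters, conditioned to begin with $+^\ell$. By Lemma 6,
$$\sum_{w\in\mathcal B}\sum_v|\mathbb P(wv)-p\,\mathbb P(w)\,\mathbb Q(v)|\quad\text{is negligible.}$$
By the claim, the total mass of the terms $\mathbb P(wv)$ is $1$ up to a negligible error. So the first $T^m$ signs are, up to a negligible error, the first $T^m$ letters of $B_0v$, where $v$ is independent of $B_0$ and has law $\mathbb Q$.

Now restrict the sum to $\mathcal B_+$ and divide by $p$. This shows that $\sum_{\mathcal B_+}\mathbb P(w)-1$ is negligible, and that $\mathbb Q$ is at negligible distance from the law of the first $T^m$ letters of $B_1v$. Iterating $T^m$ times proves the proposition. ∎

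## VI. The Lyapunov exponent

We prove Theorem 1.

### A. Law of large numbers and central limit theorem

Define
$$\lambda_T=\frac{\mathbb E\,Y(B_1)}{\mathbb E|B_1|},\qquad \chi_k=Y(B_k)-\lambda_T|B_k|,\qquad V_T=\frac{\mathbb E\chi_1^2}{\mathbb E|B_1|}.$$
The $\chi_k$ with $k\ge1$ are independent, identically distributed and centered. By (7), $|\chi_k|\le CT$.

Fix $m$ and $t\le T^m$. Let $\nu_t$ be the number of blocks $B_k$, $k\ge1$, completed by time $t$. By Proposition 8 and (13), there is a coupling under which, except with negligible probability,
$$Y_t-\lambda_Tt=\sum_{k=1}^{\nu_t}\chi_k+O(T).$$
Hoeffding's inequality, with a union bound over the value of $\nu_t$, shows that
$$\mathbb P\big(|Y_t-\lambda_Tt|>CT^2\sqrt t\big)\quad\text{is negligible.}\tag{14}$$

With the same type of exception, Hoeffding's inequality gives $|\nu_t-n_t|\le CT^2\sqrt t$, where $n_t=\lfloor t/\mathbb E|B_1|\rfloor$. It then shows that replacing $\nu_t$ by $n_t$ changes the sum by at most $T^3t^{1/4}$.

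By the $L^1$ Berry–Esseen theorem [16], $\sum_{k=1}^{n_t}\chi_k$ can be coupled with a centered Gaussian of the same variance, with expected distance at most $C\,\mathbb E|\chi_1|^3/\mathbb E\chi_1^2\le CT$. (If $\chi_1=0$ there is nothing to prove.) Markov's inequality gives, for a standard Gaussian $\mathsf g$,
$$\mathbb P\big(|Y_t-\lambda_Tt-\sqrt{V_Tt}\,\mathsf g|>CT^3t^{1/4}\big)\le t^{-1/4}.\tag{15}$$

Take $t=T^m$ and $z\in\{0,1\}$. By (15), the quantile of $Y_t$ at level $\mathbb P(\mathsf g\le z)$ is
$$\lambda_Tt+z\sqrt{V_Tt}+O(T^3t^{1/4}).$$
The same holds with $T+1$ in place of $T$, for the same $t$. Comparing the two,
$$|\lambda_{T+1}-\lambda_T|+|\sqrt{V_{T+1}}-\sqrt{V_T}|=O(T^{3-m/4}).$$
Since $m$ is arbitrary, there are limits $\lambda$ and $V$ such that
$$\lambda_T-\lambda\ \text{ and }\ \sqrt{V_T}-\sqrt V\ \text{ are negligible.}\tag{16}$$

Part (i) follows from (14) and (16) with $T=\lceil t^{\varepsilon/3}\rceil$, and from the Borel–Cantelli lemma. Part (ii) follows from (15) and (16) with $T=\lceil t^{1/20}\rceil$.

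### B. Properties of the constants

Let $\Lambda(\rho)$ be the value of $\lambda$ for $a_\pm=1$. The variables $Y_t/t$ are bounded, so $\lambda=\lim\mathbb EY_t/t$. Each $\sigma_s$ is symmetric, and (4) gives $\lambda=\frac12\log(a_+a_-)+\Lambda(\rho)$.

Every $w\in\mathcal B_+$ begins with $++$, so (7) gives
$$\sqrt{1+\rho^2}\le\|w\|\le(1+\rho)^{|w|-1}.$$
For $a_\pm=1$, this implies $c/T\le\lambda_T\le\log(1+\rho)-c/T$. By (16), $0<\Lambda(\rho)<\log(1+\rho)$.

It remains to prove $V>0$. By Theorem 2, $Q(4\ell)\le p/2$. So, for some $j\in[\ell,4\ell)$, the word $w={+^j}{-}$ has $\mathbb P(w)\ge p/(6\ell)$. Let $w'=w{+}{-}$. The last three steps of $w'$ all reach new sites. Hence $w,w'\in\mathcal B_+$ and, by (3), $\mathbb P(w')=\mathbb P(w)/4$.

Moreover $\xi(w')=\xi(w)\cdot({+}{-})$, so $\|w'\|=\|w\|$. The values of $\chi_1$ on these two words thus differ by $\log(a_+a_-)-2\lambda_T$, which tends to $-2\Lambda(\rho)\ne0$. Therefore $V_T\ge cp/(\ell T)\ge T^{-2}$, and (16) gives $V>0$. ∎

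## VII. Conclusion and extension

For $0<\rho<1$ and $N=\infty$, the cone-wise system obeys a law of large numbers and a central limit theorem, although its two matrices are never redrawn. The reason is a gap between two rates. A stay of length $\ell$ in one cone has probability $e^{-O(\sqrt\ell)}$, but when it follows a fresh time it damps the influence of the past by a factor $e^{-c\ell}$.

Several questions remain open. At $\rho=1$, both Lemma 1 and estimate (12) fail, and we do not prove the Lamperti law predicted in [2]. For $\rho<0$, long stays would have to be replaced by another pattern. We have no closed form for $\Lambda(\rho)$, and we do not treat $t\to\infty$ at fixed $N$. Finally, Theorem 2 suggests a crossover to the symmetric behavior at times of order $(1-\rho)^{-2}$, but our estimates are not uniform as $\rho\to1$.

## Appendix A: Weight of the complete pairings

We prove Lemma 1. Let $\xi^1(w)$ and $\|w\|_1$ be the objects of Section II for $\rho=1$. Formulas (5)–(7) hold for them too. For $|w|=n$ we have $\xi(w)(y)=\rho^{(n-|y|)/2}\xi^1(w)(y)$, so
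$$\tau(w)\le\rho^{n/2}\|w\|_1\le\|w\|.$$

Let $m=n^{1/5}$. For a prefix $u$ of $w$, let $p_u$ be the fraction of $\|u\|_1^2$ carried by words of length at least $m$. We claim that $p_w\ge(n+1)^{-6}$ for large $n$.

Suppose first that $w=uv$ with $p_u\ge(n+1)^{-3}$. The vector $\xi^1(w)$ dominates the concatenation of the long part of $\xi^1(u)$ with $\xi^1(v)$. Using (6) for the second inequality,
$$p_w\|w\|_1^2\ge p_u\|u\|_1^2\|v\|_1^2\ge(n+1)^{-6}\|w\|_1^2.$$

Suppose instead that $p_u<(n+1)^{-3}$ for every prefix $u$. Apply (6) separately to the short and long parts of $\xi^1(u)$. This gives $\|w\|_1\le Cm^{3/2}\|u\|_1\|v\|_1$ whenever $w=uiv$ with $i$ a letter. The sum $\sum_y|y|\,\xi^1(w)(y)^2$ counts pairs of half-diagrams with the same unpaired word, with one unpaired point marked in the first. Hence
$$(m+np_w)\|w\|_1^2\ge\sum_y|y|\,\xi^1(w)(y)^2\ge\sum_{w=uiv}\|u\|_1^2\|v\|_1^2\ge cnm^{-3}\|w\|_1^2.$$
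Since $nm^{-3}=m^2$, we get $p_w\ge1/n$. The claim holds in both cases.

Consequently, for a large fixed $n_0$ and all words $u$ of length $n_0$,
$$\|u\|\ge\rho^{-n_0^{1/5}/2}(n_0+1)^{-3}\rho^{n_0/2}\|u\|_1\ge2(n_0+1)^{3/2}\rho^{n_0/2}\|u\|_1.$$
Cut an arbitrary word $w$ into $k=\lfloor|w|/n_0\rfloor$ blocks of length $n_0$ and a remainder. By (6) at $\rho=1$, the last display, and (7),
$$\tau(w)\le\rho^{|w|/2}\|w\|_1\le2^{-k}\|w\|.\qquad∎$$

## Appendix B: Commutators of replacements

We prove Lemma 2. Replacements span a Lie algebra, of the kind studied by Lee and Rajeev [17]. We bound nested commutators as is customary for quantum spin chains.

The *size* of $R_{x\to x'}$ is $\max(|x|,|x'|)$. The *mass* of a linear combination of replacements is the sum of the absolute values of its coefficients. A word $y$ has at most $|y|$ occurrences of a given non-empty factor. The inequality $2|ab|\le a^2+b^2$ therefore gives
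$$|\langle\eta,R_{x\to x'}\eta\rangle|\le\langle\eta,\mathsf N\eta\rangle.\tag{17}$$

Apply two replacements, of sizes $k_1$ and $k_2$, in succession. The terms in which the second acts away from the letters written by the first cancel in the commutator. Each compatible overlapping position gives one replacement of size at most $k_1+k_2$. So the commutator has size at most $k_1+k_2$ and mass at most $2(k_1+k_2)$. By induction, $\operatorname{ad}_{A^*}^j(A)$ has size at most $(j+1)k$ and mass at most $M(2kM)^j(j+1)!$.

For $\eta_0$ of finite degree, let $\eta(\beta)=e^{-\mu\mathsf N}e^{\beta A^*}e^{-\beta A}\eta_0$, with $\mu=100kM^2\beta^2$. Then
$$\frac{d\eta}{d\beta}=-\frac{d\mu}{d\beta}\mathsf N\eta+e^{-\mu\mathsf N}\Big(A^*-A-\sum_{j\ge1}\frac{\beta^j}{j!}\operatorname{ad}_{A^*}^j(A)\Big)e^{\mu\mathsf N}\eta.$$
All series here converge geometrically for $\beta\le1/(20kM)$. Indeed, $A$ does not increase the degree, and by Schur's test a replacement of size $k'$ has norm at most $n+k'$ on vectors of degree at most $n$.

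The conjugation multiplies $R_{x\to x'}$ by $e^{\mu(|x|-|x'|)}$, and $\mu k\le1$. The conjugate of $A^*-A$ therefore differs from this antisymmetric operator by a combination of mass at most $4Mk\mu\le20kM^2\beta$. The conjugate of the series has mass at most
$$eM\sum_{j\ge1}(j+1)(2ekM\beta)^j\le89kM^2\beta.$$
Since $d\mu/d\beta=200kM^2\beta$, (17) shows that $\|\eta(\beta)\|$ does not increase. For a given $\beta$, we apply $\|\eta(\beta)\|\le\|\eta_0\|$ with $\eta_0$ the image under $e^{\beta A}$ of the vector in the lemma. ∎

## Appendix C: Quantitative linear independence

We prove Lemma 3. The vectors $\xi_0,\dots,\xi_{|w|}$ have distinct degrees, so they form a basis of their span $\mathcal K$. Give $\mathcal K$ the norm $\|\sum b_s\hat\xi_s\|_*=\sum|b_s|$, which dominates the Hilbert norm. Define operators on $\mathcal K$, vanishing on $\xi_0$, by
$$D_i\xi_s=\mathbf 1_{w_s=i}\,\xi_{s-1},\qquad O\xi_s=\xi_s-L_{w_s}\xi_{s-1}=\rho L_{w_s}^*\xi_{s-1}.$$
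By (7), $\|D_i\|_*\le1$. We shall approximate $D_i$ by an operator of controlled norm on $\mathcal F$.

By (1), $O^j\xi_s=\sum_r\tau_j(w_{(r,s]})\xi_r$, where $\tau_j$ is the weight of the complete pairings with exactly $j$ outermost arcs. Only $r\le s-2j$ contributes, so Lemma 1 and (7) give $\|O^j\|_*\le Ce^{-2cj}$.

Let $\Gamma=\rho(L_+^{*2}+L_-^{*2})$. On $\mathcal K$ we have $L_i^*(1-O)=D_i$ and $\Gamma(1-O)=O$, hence $1+\Gamma=(1-O)^{-1}$. For $0<\varepsilon<1$, define
$$\tilde D_i=\varepsilon L_i^*\sum_{j<n}\big(1-\varepsilon(1+\Gamma)\big)^j.$$
Its norm on $\mathcal F$ is at most $e^{Cn}$. On $\mathcal K$ it equals $D_i(1-g(O)^n)$, where $g(z)=1-\varepsilon/(1-z)$.

On the circle $|z|=e^{-c}$, the function $1/(1-z)$ is bounded and has real part at least $1/2$. So $|g|\le q<1$ there, for a small fixed $\varepsilon$. Cauchy's estimates give $\|g(O)^n\|_*\le Cq^n$. With $n=O(K)$ we obtain
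$$\|\tilde D_i-D_i\|_*\le8^{-K},\qquad \|\tilde D_i\|\le e^{CK}.$$

Let $\eta=\sum_{r\in S}b_r\hat\xi_r$, normalized so that $\max|b_r|=|b_s|=1$. Put $D=D_{w_{s-K+1}}\cdots D_{w_s}$, and define $\tilde D$ likewise. The words $w_{(r-K,r]}$ with $r\in S$ are distinct, so $D\eta=b_s\xi_{s-K}/\|\xi_s\|$. By (7), this vector has norm at least $2^{-K}$. Also,
$$\|(\tilde D-D)\eta\|\le2K8^{-K}T\le2^{-K-1}.$$
Hence $e^{CK^2}\|\eta\|\ge\|\tilde D\eta\|\ge2^{-K-1}$. ∎

## Appendix D: Detailed computation of the persistence

We prove Theorem 2 by a block argument of the type used in [8]. It relies on the inequalities of Slepian, Šidák and Borell, and on the log-concavity of Gaussian measures [18].

### 1. A stationary limit

Let $\beta_n=\hat\xi(+^n)$. The coordinates of $\xi(+^n)$ are given by the ballot numbers that appear in [5]:
$$\xi(+^n)(+^k)=\rho^j\binom nj\frac{k+1}{n-j+1},\qquad k=n-2j\ge0.$$
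Up to normalization, this is a binomial weight of parameter $\rho/(1+\rho)<1/2$. The last factor is at most $1$, and it tends to $1-\rho$ near the mode.

Put $b=(1-\rho)/(1+\rho)$ and $\varsigma^2=4\rho/(1+\rho)^2$. For $k$ of the parity of $n$, the local limit theorem and the usual binomial bound give
$$\beta_n(+^k)=\Big(\frac4{\pi\varsigma^2n}\Big)^{1/4}\Big(e^{-(k-bn)^2/(2\varsigma^2n)}+o(1)\Big),\qquad \beta_n(+^k)\le Cn^{-1/4}e^{-c(k-bn)^2/n}.$$

Let $r_n=(1-\rho)\sqrt{n/(2\rho)}$. For $n,m$ of the same parity, summation over $k$ yields
$$\langle\beta_n,\beta_m\rangle=e^{-(r_n-r_m)^2/2}+o(1)\quad(n,m\to\infty),\qquad 0\le\langle\beta_n,\beta_m\rangle\le Ce^{-c(r_n-r_m)^2}.\tag{18}$$
Furthermore,
$$\frac{\xi(+^n)(+^k)}{\xi(+^{n+2})(+^k)}=\frac{(j+1)(n-j+2)}{\rho(n+1)(n+2)}=\frac1{(1+\rho)^2}+O\Big(\frac{1+|k-bn|}n\Big).$$
Hence $\|\beta_{n+2}-\beta_n\|\le Cn^{-1/2}$, and so $\|\beta_n-\beta_m\|\le C|r_n-r_m|$.

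Even and odd times are independent. Fix a parity, and let $\tilde Z$ interpolate linearly the values $\tilde Z(r_n)=G(\beta_n)$. By (18) and Kolmogorov's criterion, $\tilde Z(r+\cdot)$ converges in law to $Z$ as $r\to\infty$, for uniform convergence on compact sets.

Let $\tilde Q(t)$ be the probability that $G(\beta_n)>0$ for all $n<t$ of this parity. It suffices to prove $r_t^{-1}\log\tilde Q(t)\to-\theta_\infty$, because $2r_t=(1-\rho)\sqrt{2t/\rho}$.

### 2. Lower and upper bounds

Let $P_L(a)=\mathbb P(\min_{[0,L]}Z>a)$. By Slepian's inequality, $\theta(a)=-\lim L^{-1}\log P_L(a)$ exists and is finite. It is convex by log-concavity, and therefore continuous.

All covariances of $\tilde Z$ are non-negative. Slepian's inequality on consecutive intervals of length $L$ gives
$$\liminf_{t\to\infty} r_t^{-1}\log\tilde Q(t)\ge L^{-1}\log P_L(0).$$
Letting $L\to\infty$ proves the lower bound.

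For the upper bound, fix $a>0$ and a large integer $L$, and set $L'=L+L^{3/4}$. Sample $\tilde Z$ with mesh $1/L$ on the intervals $[jL',jL'+L]$, for $0\le j<J=\lfloor r_t/L'\rfloor$. Call the resulting vector $\mathbf z$, so that $\tilde Q(t)\le\mathbb P(\mathbf z>0)$. By (18), the part of its covariance outside the $J$ diagonal blocks has norm at most $\eta=CL^2e^{-cL^{3/2}}$.

Let $\mathbf z'$ have the same blocks as $\mathbf z$, made independent. Then $\mathbf z+\mathbf e$ has the law of $\mathbf z'+\mathbf e'$, where $\mathbf e$ and $\mathbf e'$ are centered Gaussian vectors independent of $\mathbf z$ and $\mathbf z'$. Here $\mathbf e'$ has covariance $\eta I$, and the coordinates of $\mathbf e$ have variance $\eta$. For large $L$, Šidák's inequality gives $\mathbb P(\max_i|e_i|\le a)\ge2^{-J}$. Thus
$$2^{-J}\,\mathbb P(\mathbf z>0)\le\mathbb P(\mathbf z'+\mathbf e'>-a).$$

The right side is a product over blocks. As $j\to\infty$, the upper limit of its $j$-th factor is at most
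$$P_L(-3a)+\mathbb P\big(\max_{[0,L]}|Z'|>aL\big)+2(L^2+1)e^{-a^2/(2\eta)}.$$
By Borell's inequality and the size of $\eta$, the last two terms decay faster than exponentially in $L$. The sum is therefore at most $2P_L(-3a)$ for large $L$, and
$$\limsup_{t\to\infty}r_t^{-1}\log\tilde Q(t)\le\frac{\log\big(4P_L(-3a)\big)}{L'}.$$
Letting $L\to\infty$ and then $a\to0$ completes the proof. ∎
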